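# Non-negative Factorizations versus the SVD: Sharp Worst-case Energy Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow, Ito and Zou use the tri-factorization $Y\approx U\Sigma V^T$, with non-negative and nearly orthogonal factors of $p$ columns, as a non-negative counterpart of the singular value decomposition (SVD). They let $\Sigma$ be non-diagonal, truncate it to $\tilde p$ entries, and compute the factors in two stages. In this work we take the factors exactly orthogonal and ask what fraction of the energy of the rank-$p$ SVD is guaranteed for every non-negative matrix. We prove that the answer is $(e\kappa/2+o(1))(\log\tilde p)/p$, with an explicit constant $\kappa=0.8145\ldots$. It drops to $(9+o(1))/p$ if $\Sigma$ must be diagonal, and it is $(2e+o(1))(\log p)/p$ for the two-factor model. For the two-stage scheme, with both stages solved to global optimality, it is of order $p^{-5/4}\log p$.

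**Mathematics Subject Classification (MSC2020):** 15A23, 15B48, 60E15, 65F55, 94A34.

**Keywords:** Non-negative tri-factorization, Singular value decomposition, Co-clustering, Gaussian noise operator, Quantization

## 1 Introduction to the comparison with the SVD

Non-negative vectors are orthogonal only when their supports are disjoint, so an orthogonal non-negative factorization is a weighted clustering [7, 17]. Ding, Li, Peng and Park [7] introduced the tri-factorization $Y\approx U\Sigma V^T$ to cluster rows and columns together. Chow, Ito and Zou [5] treat a penalized form of it as a non-negative SVD and compare it numerically with the ordinary one. Three features distinguish their method from the SVD:

- the generalized singular matrix $\Sigma$ need not be diagonal;
- only its $\tilde p$ largest entries are kept;
- it is computed by factorizing first $Y\approx AV^T$ and then $A\approx U\Sigma$.

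We ask what each of these choices gains or loses against the SVD in the worst case. Throughout, orthogonality is imposed exactly, as in [7], and the $l_1$ penalties of [5] are omitted.

Residuals cannot be compared. A positive matrix of rank two with more than $p$ pairwise non-proportional columns is reproduced by its rank-two SVD, but by none of these factorizations. We therefore compare the *captured energy* $\|Y\|_F^2-\|Y-U\Sigma V^T\|_F^2$ with the energy captured by the rank-$p$ SVD. For the optimal factorization, the Perron–Frobenius theorem shows that the ratio is at least $1/p$. We determine its infimum over all non-negative matrices. With natural logarithms and
$$\kappa:=\max_{0<a<1}\frac{2a^2}{-\log(1-a)}=0.8145\ldots,\tag{1.1}$$
the results are as follows.

| Model | Worst-case ratio | Theorem |
|---|---|---|
| two factors, $Y\approx AV^T$ | $(2e+o(1))\,(\log p)/p$ | 3.1 |
| $\Sigma$ with $\tilde p$ entries | $(e\kappa/2+o(1))\,(\log\tilde p)/p$ | 4.7 |
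| diagonal $\Sigma$ | $(9+o(1))/p$ | 3.1 |
| full $\Sigma$, computed in two stages | $\Theta(p^{-5/4}\log p)$ | 5.4 |

With the same number $\tilde p=p$ of tensor products, off-diagonal entries thus improve the guarantee by a logarithmic factor. Truncating from $p^2$ entries to $p$ halves the guarantee. Computing in two stages reduces it by a factor of order $p^{1/4}$.

Earlier guarantees for orthogonal non-negative factorization compare an algorithm with the best factorization of the same type; see Asteris, Papailiopoulos and Dimakis [2] and Charikar and Hu [3]. Higher-order Cheeger inequalities [12, 13, 14] do relate disjointly supported vectors to the spectrum, and we borrow from that subject the Gaussian rounding of a spectral embedding and the use of noise operators as examples. Those inequalities are informative for eigenvalues close to the largest one, whereas our extremal ratios of singular values are $1/3$ and $O((\log p)^{-1/2})$. The effect of quantization on one pair of singular vectors is studied in [8]. We know of no earlier determination of the four ratios above.

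The constant $\kappa$ is not new. It is the low-rate slope, in nats, of the distortion–rate function of Ordentlich and Polyanskiy [16] for Gaussian inner products. They obtain it by dimension reduction and vector quantization, with a matching information bound. In our setting their result concerns the Hermite component of degree one. For non-negative matrices all degrees contribute at the same order, and our main task is to bound each of them with the sharp constant.

Section 2 defines the energies and proves the lower bounds. Section 3 introduces the extremal matrices and settles the diagonal and two-factor models. Section 4 treats non-diagonal and truncated $\Sigma$, and Section 5 treats the two-stage scheme.

## 2 Energies captured by non-negative factorizations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The letter $\zeta$ denotes a standard normal variable. Let $Y\neq0$ be a non-negative matrix with SVD $Y=\sum_l s_la_lb_l^T$, where $s_1\ge s_2\ge\cdots$, and put
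$$S_p(Y):=\sum_{l\le p}s_l^2 .$$

A matrix is *admissible* if it has $p$ non-negative columns with disjoint supports, each of norm $1$ or $0$. Let $U,V$ be admissible and let $\Gamma$ be a set of index pairs. The best $\Sigma$ supported on $\Gamma$ has entries $\sigma_{ij}=u_i^TYv_j\ge0$, and it captures the energy $\sum_\Gamma\sigma_{ij}^2$. Likewise, the best $A$ in $Y\approx AV^T$ is $YV$. We therefore define
$$E_{p,\tilde p}(Y):=\max_{U,V,\ \#\Gamma\le\tilde p}\ \sum_{\Gamma}\sigma_{ij}^2,\qquad E_p^{\rm diag}(Y):=\max_{U,V}\sum_i\sigma_{ii}^2,\qquad E_p^{\rm col}(Y):=\max_V\|YV\|_F^2 .$$
Dividing these by $S_p(Y)$ and taking the infimum over all non-negative $Y\ne0$, of all sizes, gives the ratios $R_{p,\tilde p}$, $R_p^{\rm diag}$ and $R_p^{\rm col}$.

### 2.1 A rounding principle

To a row $x$ and a column $y$ we attach the vectors
$$F_x=(\sqrt{s_l}\,a_l(x))_{l\le p},\qquad G_y=(\sqrt{s_l}\,b_l(y))_{l\le p}.$$
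We ignore indices where these vanish, and let $t_{xy}$ be the cosine of the angle between $F_x$ and $G_y$. Given labels $i(x)$, let $u_i$ be the normalized restriction of $(|F_x|)_x$ to the rows with label $i$. Labels $j(y)$ define $v_j$ in the same way.

**Lemma 2.1.** *Let $\lambda>0$. Suppose that random labels and random weights $w_{ij}$ satisfy, for all $x,y$,*
$$\mathbb E\,w_{i(x)j(y)}\ge\lambda t_{xy},\qquad \mathbb E\,w_{i(x)j(y)}^2\le C_1+C_2t_{xy}^2 .$$
*If $\sum_{w_{ij}\ne0}\sigma_{ij}^2\le\mathcal E$ in every outcome, then $\mathcal E\ge\lambda^2S_p(Y)/(C_1p+C_2)$.*

*Proof.* Write $S=S_p(Y)$. Orthonormality of the singular vectors gives
$$\sum_{x,y}Y_{xy}\langle F_x,G_y\rangle=\sum_{x,y}\langle F_x,G_y\rangle^2=S,\qquad \sum_{x,y}|F_x|^2|G_y|^2=\Big(\sum_{l\le p}s_l\Big)^2\le pS .$$
Grouping terms by their labels and applying the Cauchy–Schwarz inequality, we get
$$\sum_{x,y}Y_{xy}|F_x||G_y|\,w_{i(x)j(y)}\le\mathcal E^{1/2}\Big(\sum_{x,y}|F_x|^2|G_y|^2w_{i(x)j(y)}^2\Big)^{1/2}.$$
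Taking expectations yields $\lambda S\le\mathcal E^{1/2}(C_1pS+C_2S)^{1/2}$. ∎

To produce labels, we multiply all the unit vectors $F_x/|F_x|$ and $G_y/|G_y|$ by one standard Gaussian matrix with $m$ rows. The images $X,X'\in\mathbb R^m$ of a row and a column are standard Gaussian vectors with correlation $t=t_{xy}$. We write $\hat X=X/|X|$.

### 2.2 Labels from random codebooks

Fix $a\in(0,1)$ and let $m=\lceil 2\log q/(-\log(1-a))\rceil$. Draw two independent codebooks, each consisting of $q$ independent uniform points of the unit sphere of $\mathbb R^m$. Let $c$ be the point of the first codebook nearest to $\hat X$, and $c'$ the point of the second nearest to $\hat X'$. Put
$$Z=\sqrt m\,\langle c,c'\rangle,\qquad \theta=a\sqrt m\,t .$$

**Lemma 2.2.** *For each $\varepsilon\in(0,1)$ there are a function $h$ and a constant $C$ such that, for all large $q$ and all $t\in[-1,1]$,*
$$\mathbb E\,h(Z)\ge(1-\varepsilon)e^{3/2}\theta,\qquad \mathbb E\,h(Z)^2\le e^2+\varepsilon+C\theta^2 .$$
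*The same holds if $c$ is replaced by $\hat X$ and $\theta$ by $\sqrt{am}\,t$.*

*Proof.* By rotation invariance, $c=r\hat X+\sqrt{1-r^2}\,\xi$, where $r$ is independent of $(X,X')$ and $\xi$ is conditionally uniform on the unit sphere of $X^\perp$. For fixed $0<r_0<1$, the cap $\{\langle\cdot,\hat X\rangle\ge r_0\}$ has measure $(1-r_0^2)^{m/2+o(m)}$. Hence $r\to\sqrt a$ in probability. The same applies to $c'$, and
$$\langle c,c'\rangle=rr'\langle\hat X,\hat X'\rangle+r\sqrt{1-r'^2}\,\langle\hat X,\xi'\rangle+\sqrt{1-r^2}\,\langle\xi,c'\rangle .$$
The last two terms are centered and are $O(m^{-1/2})$ in $L^4$. For the first, $\langle\hat X,X'\rangle=t|X|+\sqrt{1-t^2}\,\zeta$. Moreover, by the Hermite expansion, $\mathbb E\langle\hat X,\hat X'\rangle$ is a power series in $t$ with non-negative coefficients, whose linear coefficient is $(\mathbb E|X|)^2/m\to1$. For large $q$ it follows that
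$$\|Z\|_{L^4}\le C(1+|\theta|),\qquad\text{and}\qquad \mathbb EZ\ge\theta/2\quad\text{if }t\ge0 .\tag{2.1}$$

We may generate $\xi$ by projecting and normalizing an independent standard Gaussian vector $g$. Then $\sqrt m\,c$ is a combination of $X$ and $g$ whose coefficients tend to $\sqrt a$ and $\sqrt{1-a}$ in probability. For bounded $\theta$, this gives
$$Z=m^{-1/2}\big\langle\sqrt aX+\sqrt{1-a}\,g,\ \sqrt aX'+\sqrt{1-a}\,g'\big\rangle+o_P(1).$$
So $Z$ converges in law to $\theta_0+\zeta$ whenever $\theta\to\theta_0$.

Let $h(z)=e^z$ for $z\le K$, and continue $h$ by its tangent line beyond $K$. Choose $K\ge3$ so that $\mathbb Eh(\theta+\zeta)\ge(1-\varepsilon/2)e^{\theta+1/2}$ for $0\le\theta\le8$. By (2.1), the first two moments of $h(Z)$ approach those of $h(\theta+\zeta)$, uniformly for bounded $\theta$.

For $\theta<0$ the first inequality is trivial. For $0\le\theta\le8$ it follows from $e^\theta\ge e\theta$. For $\theta>8$, convexity and (2.1) give
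$$\mathbb Eh(Z)\ge h(\theta/2)\ge e^3(\theta/2-2)\ge e^3\theta/4\ge e^{3/2}\theta .$$
The second inequality follows near $\theta=0$ from $\mathbb Eh(\theta+\zeta)^2\le e^{2\theta+2}$, and elsewhere from (2.1). For the last assertion, repeat the argument with $r=1$. ∎

Label rows and columns by their codewords, and use the weights $h(Z)$ in Lemma 2.1. With $q=\lfloor\sqrt{\tilde p}\rfloor\le p$ we obtain
$$R_{p,\tilde p}\ge\frac{(1-\varepsilon)^2e^3a^2m}{(e^2+\varepsilon)p+Cm}.$$
Here $m=o(p)$, and $a^2m\sim\frac\kappa2\log\tilde p$ if $a$ is the maximizer in (1.1).

For the two-factor model, give each row its own label, take $q=p$, and use the last assertion of Lemma 2.2. Then $a^2m$ is replaced by $am$, and the limit of $am/\log p$ tends to $2$ as $a\to0$. We conclude that
$$R_{p,\tilde p}\ge\Big(\frac{e\kappa}2-o(1)\Big)\frac{\log\tilde p}p,\qquad R_p^{\rm col}\ge(2e-o(1))\frac{\log p}p .\tag{2.2}$$
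The first bound holds as $\tilde p\to\infty$, uniformly in $p\ge\sqrt{\tilde p}$.

### 2.3 Labels for a diagonal singular matrix

We next use the largest-coordinate rounding of Frieze and Jerrum [10]. The exponent in (2.3) below is known [4, 6], and we include its short proof.

**Lemma 2.3.** $R_p^{\rm diag}\ge(9-o(1))/p$.

*Proof.* Fix $t_0\in(1/3,1)$ and take $m=q$. Let $\phi_q(t)$ be the probability that the largest coordinates of $X$ and $X'$ have the same index. Put $b=\sqrt{2\log q}$.

The variables $X_i,X_i'$ can be written as $\sqrt{(1+t)/2}\,\zeta\pm\sqrt{(1-t)/2}\,\zeta'$ with independent standard normals. If $t\ge t_0$, both exceed $b$ when $|\zeta'|\le1$ and $\zeta>(b+1)\sqrt{2/(1+t_0)}$. Independently, all other coordinates are below $b$ with probability $1-o(1)$. Summing over $i$ gives
$$\phi:=\inf_{t\ge t_0}\phi_q(t)\ge q^{-(1-t_0)/(1+t_0)-o(1)} .\tag{2.3}$$
As $t_0>1/3$, we have $q\phi^2\to\infty$. Given $\varepsilon\in(0,1)$, fix $q$ with $q\phi^2\ge18/\varepsilon^2$.

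With probability $1-\varepsilon$, give every index the label $1$ and use the single weight $w_{11}=1$. Otherwise, label by the largest coordinate, and take $w_{ii}=3/(\varepsilon\phi)$ and $w_{ij}=0$ for $i\ne j$. Continuity at $0$ gives $\phi_q(t)\le2/q+C_qt^2$. Thus
$$\mathbb Ew=1-\varepsilon+\frac{3\phi_q(t)}\phi\ge\frac{1-\varepsilon}{t_0}\,t,\qquad \mathbb Ew^2\le1+\varepsilon+Ct^2 .$$
Apply Lemma 2.1 and let $p\to\infty$, then $\varepsilon\to0$ and $t_0\to1/3$. ∎

## 3 Extremal matrices from the Gaussian noise operator

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $\Pi_d$ be the projection of $L^2(\gamma)$ onto the Hermite polynomials of degree $d$. For $0<\rho<1$, the noise operator $T_\rho=\sum_d\rho^d\Pi_d$ has a positive kernel. Nelson's inequality [15] states that
$$|\langle u,T_\rho v\rangle|\le\|u\|_{1+\rho}\|v\|_{1+\rho}.$$
Suppose that $u,v$ have $L^2$ norm at most $1$ and supports of measure $\pi,\pi'$. Hölder's inequality then gives
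$$\langle u,T_\rho v\rangle^2\le(\pi\pi')^{(1-\rho)/(1+\rho)} .\tag{3.1}$$
If $k$ such functions $u_i$ have supports whose measures $\pi_i$ sum to $\omega$, it follows that
$$\sum_i\langle u_i,T_tu_i\rangle\le\sum_i\pi_i^{1-2t}\le k^{2t}\omega^{1-2t}\qquad(0<t<1/2).\tag{3.2}$$

Take $n=p$ and a finite partition $(D_x)_{x\in\Omega}$ of $\mathbb R^p$ into sets of positive measure. Define
$$(Y_\rho)_{xy}:=\frac{\langle1_{D_x},T_\rho1_{D_y}\rangle}{\sqrt{\gamma(D_x)\gamma(D_y)}} .$$
This positive matrix is the compression of $T_\rho$ to step functions. As the partition is refined, $S_p(Y_\rho)$ tends to $1+(p-1)\rho^2$. We fix a partition for which
$$S_p(Y_\rho)\ge p\rho^2 .\tag{3.3}$$

The columns of an admissible matrix correspond isometrically to non-negative step functions with disjoint supports. By (3.1),
$$E_p^{\rm diag}(Y_{1/3})\le\max\sum_i\sqrt{\pi_i\pi_i'}\le1 .$$
For $\rho^2=1/(2\log p)$, inequality (3.2) with $t=\rho^2$ gives $E_p^{\rm col}(Y_\rho)\le e$. Together with (3.3), (2.2) and Lemma 2.3, these bounds prove our first theorem.

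**Theorem 3.1.** *As $p\to\infty$,*
$$R_p^{\rm diag}=\frac{9+o(1)}p,\qquad R_p^{\rm col}=(2e+o(1))\frac{\log p}p .$$

## 4 Effects of off-diagonal entries and of truncation

We now show that the matrices $Y_\rho$ also attain the first bound in (2.2). In this section $X$ has law $\gamma$ and $L\to\infty$. Constants and $o(\cdot)$ terms may depend on the fixed parameters $\alpha,\beta,c,d,k$. They never depend on $n$ or on the sets and functions considered.

A *cell* is a set $A\subset\mathbb R^n$ of positive measure, and its centroid is $\mu_A=\mathbb E[X\mid A]$. An *$\alpha$-family* is a family of disjoint cells, each of measure at least $e^{-\alpha L}$. It has at most $e^{\alpha L}$ members. We write $\mathbf E_Af=\sum_A\gamma(A)f(A)$ for the sum over such a family.

Hölder's inequality gives
$$\mathbb E\big[|f(X)|\ \big|\ A\big]\le e^\alpha\|f\|_{L},\tag{4.1}$$
where $\|f\|_L$ is the Lebesgue norm with exponent $L$. Jensen's inequality, applied to $e^{\langle\mu_A,X\rangle}$ and to $\langle x,X\rangle^{2k}$, gives
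$$|\mu_A|^2\le2\alpha L,\qquad \mathbf E_A\langle x,\mu_A\rangle^{2k}\le(2k-1)!!\,|x|^{2k}.\tag{4.2}$$

### 4.1 Inner products of centroids

The first lemma is the Gaussian rate–distortion bound, used as in [16]. Mutual information is denoted by $I(\cdot\,;\cdot)$.

**Lemma 4.1.** *For any random variable $W$, the covariance matrix $\Lambda$ of $\mathbb E[X\mid W]$ satisfies $\operatorname{tr}\Lambda\le2I(X;W)$ and $\|\Lambda\|_F^2\le\kappa I(X;W)$.*

*Proof.* The vector $X-\mathbb E[X\mid W]$ has covariance $\mathrm{Id}-\Lambda$, and Gaussians maximize entropy for a given covariance. So $I(X;W)\ge-\frac12\sum_i\log(1-\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\Lambda$. Now use $\lambda\le-\log(1-\lambda)$ and (1.1). ∎

**Lemma 4.2.** *For an $\alpha$-family and a positive semidefinite matrix $Q$,*
$$\mathbf E_A\big(\mu_A^TQ\mu_A-\sqrt{\kappa\alpha L}\,\|Q\|_F\big)_+^2\le8\alpha L\|Q\|_{op}^2 .$$

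*Proof.* Let $\Psi(x)=\max_A(2\mu_A^TQx-\mu_A^TQ\mu_A)$. Let $W$ be an index attaining the maximum at $X$, and put $\nu=\mathbb E[X\mid W]$. Since $I(X;W)\le\alpha L$, Lemma 4.1 gives
$$\mathbb E\Psi(X)=\mathbb E(2\mu_W^TQ\nu-\mu_W^TQ\mu_W)\le\mathbb E\,\nu^TQ\nu\le\sqrt{\kappa\alpha L}\,\|Q\|_F .$$
On the other hand, $\mu_A^TQ\mu_A\le\mathbb E[\Psi(X)\mid A]$. The left side of the assertion is thus at most $\operatorname{Var}\Psi(X)$. By (4.2), $\Psi$ has Lipschitz constant at most $2\sqrt{2\alpha L}\,\|Q\|_{op}$, and the Gaussian Poincaré inequality finishes the proof. ∎

Now let $A$ range over an $\alpha$-family and $B$ over a $\beta$-family. Put
$$\mathbf E=\mathbf E_A\mathbf E_B,\qquad\omega=\mathbf E1,\qquad\bar\kappa=\kappa\sqrt{\alpha\beta},\qquad Z=\langle\mu_A,\mu_B\rangle/\sqrt L .$$
The next lemma extends the sharp bound on the second moment of $Z$ to all even moments. Its last step conditions on a weak Gaussian observation, a device familiar from stochastic localization [9].

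**Lemma 4.3.** *For each fixed $k\ge1$, $\ \mathbf EZ^{2k}\le\omega\,(2k-1)!!\,\bar\kappa^k+o(1)$.*

*Proof.* By induction, it suffices to show that
$$\mathbf EZ^{2k}\le(2k-1)\bar\kappa\,\mathbf EZ^{2k-2}+o(1).\tag{4.3}$$
Put $Z_B(x)=\langle x,\mu_B\rangle/\sqrt L$. Consider the following polynomial vector field and its Jacobian:
$$\Phi(x)=\sqrt L\,\mathbf E_B\big[Z_B(x)^{2k-1}\mu_B\big],\qquad J(x)=(2k-1)\mathbf E_B\big[Z_B(x)^{2k-2}\mu_B\mu_B^T\big].$$
The matrix $J(x)$ is positive semidefinite, and $\mathbf E_A\langle\mu_A,\Phi(\mu_A)\rangle=L\,\mathbf EZ^{2k}$.

*Step 1: bounds on derivatives.* Let $|x|^2\le2\alpha L$. By (4.2), every fixed moment of $Z_B(x)$ is bounded. Testing against unit vectors gives
$$|\Phi(x)|\le C\sqrt L,\qquad\|J(x)\|_{op}\le C .\tag{4.4}$$
For $2\le j\le2k-1$, Hölder's inequality and (4.2) give
$$\|D^j\Phi(x)\|_F^2=C_{j,k}L^{1-j}\,\mathbf E_B\mathbf E_{B'}\big[(Z_BZ_{B'})^{2k-1-j}\langle\mu_B,\mu_{B'}\rangle^{j+1}\big]\le CL^{(3-j)/2}\le C\sqrt L .\tag{4.5}$$
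Next, $\|J(x)\|_F^2=(2k-1)\mathbf E_B[Z_B(x)^{2k-2}\mu_B^TJ(x)\mu_B]$. By Lemma 4.2 with $Q=J(x)$, this is at most
$$(2k-1)\sqrt{\kappa\beta L}\,\|J(x)\|_F\,\mathbf E_BZ_B(x)^{2k-2}+C\sqrt L .$$
Solving the quadratic inequality, we obtain
$$\|J(x)\|_F\le(2k-1)\sqrt{\kappa\beta L}\ \mathbf E_BZ_B(x)^{2k-2}+CL^{1/4}.\tag{4.6}$$

*Step 2: the Jacobian takes essentially boundedly many values.* Consider the linear map $f\mapsto\mathbf E_B[f(B)\mu_B\mu_B^T]$ from $L^2(\mathbf E_B)$ to matrices with the Frobenius norm. The fourth powers of its singular values sum to
$$\mathbf E_B\mathbf E_{B'}\langle\mu_B,\mu_{B'}\rangle^4\le CL^2 .$$
So all of them are at most $C\sqrt L$, and at most $C\eta^{-4}$ of them exceed $\eta\sqrt L$, for any $\eta>0$. The matrices $J(\mu_A)$ lie in the image of a ball of bounded radius.

Fix $\varepsilon\in(0,1)$. We can therefore split the cells $A$ into at most $N_\varepsilon$ classes, with $N_\varepsilon$ independent of $L$ and $n$, so that
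$$\|J(\mu_A)-J_{l(A)}\|_F\le\varepsilon\sqrt L .\tag{4.7}$$
Here $l(A)$ is the class of $A$, and $J_l$ is the value of $J$ at one centroid of class $l$. In what follows, $C$ does not depend on $\varepsilon$. Applying Lemma 4.2 to each $J_l$, and then (4.7) and (4.6), we get
$$\begin{aligned}\mathbf E_A\,\mu_A^TJ_{l(A)}\mu_A&\le\sqrt{\kappa\alpha L}\ \mathbf E_A\|J_{l(A)}\|_F+CN_\varepsilon\sqrt L\\&\le(2k-1)\bar\kappa L\,\mathbf EZ^{2k-2}+C\varepsilon L+o(L).\end{aligned}\tag{4.8}$$

*Step 3: the remainder.* Put $R_l(x)=\Phi(x)-J_lx$. Define random variables $(\mu,l)=(\mu_A,l(A))$ when $X\in A$. If $X$ lies in no cell of the family, set $\mu=0$ and $l=0$, and let $R_0=0$. Let $W=\mu+\tau g$, where $\tau=\varepsilon^{-1/2}$ and $g$ is an independent standard Gaussian vector.

Let $\hat R_l=e^{-\tau^2\Delta/2}R_l$, where $\Delta$ is the Laplacian and the exponential series terminates. Then $\mathbb E\hat R_l(x+\tau g)=R_l(x)$ for all $x$. The Hermite expansion in $g$ gives
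$$\mathbb E|\hat R_l(x+\tau g)-R_l(x)|^2=\sum_{j\ge1}\frac{\tau^{2j}}{j!}\|D^jR_l(x)\|_F^2 .$$
By (4.7), (4.5) and (4.4), it follows for large $L$ that
$$\mathbb E|\hat R_l(W)-R_l(\mu)|^2\le2\varepsilon L,\qquad\mathbb E|\hat R_l(W)|^2\le CL .$$
The pair $(W,l)$ carries little information about $X$:
$$I(X;(W,l))\le\log(N_\varepsilon+1)+\frac{\mathbb E|\mu|^2}{2\tau^2}\le C\varepsilon L .$$
On a cell $A$, the vector $\hat R_l(W)$ depends only on $A$ and $g$, and off the cells it vanishes. Hence, by Lemma 4.1,
$$\mathbb E\langle\mu,\hat R_l(W)\rangle=\mathbb E\langle X,\hat R_l(W)\rangle=\mathbb E\big\langle\mathbb E[X\mid W,l],\hat R_l(W)\big\rangle\le C\sqrt\varepsilon\,L .$$
Consequently $\mathbf E_A\langle\mu_A,R_{l(A)}(\mu_A)\rangle\le C\sqrt\varepsilon\,L$. Add this to (4.8) and divide by $L$. Letting $L\to\infty$ and then $\varepsilon\to0$ proves (4.3). ∎

### 4.2 Hermite coefficients of cells

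Put
$$\delta_A:=\max_{|\xi|=1}\mathbb E\big[|\langle\xi,X-\mu_A\rangle|\ \big|\ A\big],$$
and call $A$ *narrow* if $\delta_A\le L^{1/3}$. Let $H_d(x)$ be the symmetric $d$-tensor such that $\langle H_d(x),\xi^{\otimes d}\rangle=\mathrm{He}_d(\langle\xi,x\rangle)$ for unit vectors $\xi$, where $\mathrm{He}_d$ is the monic Hermite polynomial. Put $M_d(A)=\mathbb E[H_d(X)\mid A]$.

We use Latała's moment estimate [11], in the form of [1, Theorem 1.3]. For a symmetric $d$-tensor $T$ and $r\ge2$, it implies
$$\|\langle T,H_d\rangle\|_r\le C_d\big(r^{d/2}\|T\|_{\rm inj}+r^{(d-1)/2}\|T\|_F\big),\qquad\|T\|_{\rm inj}:=\max_{|\xi|=1}|\langle T,\xi^{\otimes d}\rangle| .\tag{4.9}$$
Indeed, that theorem bounds the left side by $C_d\sum_{\mathcal J}r^{\#\mathcal J/2}\|T\|_{\mathcal J}$, summed over the partitions $\mathcal J$ of $\{1,\dots,d\}$. Every partition norm is at most $\|T\|_F$. The norm for the partition into singletons is at most $C_d\|T\|_{\rm inj}$ by polarization.

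**Lemma 4.4.** *If $A$ is narrow and $\gamma(A)\ge e^{-\alpha L}$, then $\|M_d(A)-\mu_A^{\otimes d}\|_F=o(L^{d/2})$ for each fixed $d$.*

*Proof.* We may assume $d\ge2$. Put $T=M_d(A)-\mu_A^{\otimes d}$. For a unit vector $\xi$, let $z=\langle\xi,X\rangle$ and $\bar z=\langle\xi,\mu_A\rangle$. By (4.1), $\mathbb E[|z|^j\mid A]\le C_jL^{j/2}$. Also
$$|z^d-\bar z^d|\le d\,|z-\bar z|^{1/2}(|z|+|\bar z|)^{d-1/2}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb E\big[|z^d-\bar z^d|\ \big|\ A\big]\le C\delta_A^{1/2}L^{d/2-1/4}=o(L^{d/2}).$$
The lower-order terms of $\mathrm{He}_d(z)$ contribute $O(L^{d/2-1})$. Thus $\|T\|_{\rm inj}=o(L^{d/2})$. By (4.1), (4.2) and (4.9) with $r=L$,
$$\|T\|_F^2=\mathbb E[\langle T,H_d(X)\rangle\mid A]-\langle T,\mu_A^{\otimes d}\rangle\le o(L^d)+CL^{(d-1)/2}\|T\|_F ,$$
which proves the claim. ∎

From now on $\rho^2=c/L$ with $c>0$ fixed, and
$$\sigma(A,B):=\frac{\langle1_A,T_\rho1_B\rangle}{\sqrt{\gamma(A)\gamma(B)}} .$$

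**Lemma 4.5.** *For an $\alpha$-family and a $\beta$-family of narrow cells,*
$$\sum_{A,B}\sigma(A,B)^2\le\omega\,e^{c\bar\kappa}+o(1).$$

*Proof.* Identify a function $f(A,B)$ with the matrix $\big(\sqrt{\gamma(A)\gamma(B)}\,f(A,B)\big)$. Then $|\mathbf Eff'|\le\|f\|_{op}\|f'\|_*$, and
$$\|\langle\phi_A,\psi_B\rangle\|_*\le\big(\mathbf E_A|\phi_A|^2\ \mathbf E_B|\psi_B|^2\big)^{1/2}\tag{4.10}$$
for any vectors $\phi_A,\psi_B$. Put
$$k_d(A,B)=\frac{\langle M_d(A),M_d(B)\rangle}{d!\,L^{d/2}} .$$
As a matrix, $k_d=L^{-d/2}\mathsf U^*\Pi_d\mathsf V$, where the columns of the isometries $\mathsf U,\mathsf V$ are the normalized indicators of the cells. In particular, the matrix $(\sigma(A,B))$ equals $\sum_dc^{d/2}k_d$.

By (3.2), $\|\Pi_d\mathsf U\|_F^2\le t^{-d}e^{2t\alpha L}$, and similarly for $\mathsf V$. Taking $t=4c/L$, we get
$$\|k_d\|_{op}\le L^{-d/2},\qquad\|k_d\|_*\le e^{4c(\alpha+\beta)}(4c)^{-d}L^{d/2}.\tag{4.11}$$
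Thus $c^d\,\mathbf Ek_d^2\le C4^{-d}$ with $C$ independent of $d$, and $\mathbf Ek_dk_{d'}\to0$ for $d\ne d'$. By dominated convergence,
$$\sum_{A,B}\sigma(A,B)^2=\sum_dc^d\,\mathbf Ek_d^2+o(1).\tag{4.12}$$

By (4.10), (4.2) and Lemma 4.4, we have $\|Z^j\|_*\le C_jL^{j/2}$ and $\|d!\,k_d-Z^d\|_*=o(L^{d/2})$. So for *every* fixed monic polynomial $q_d$ of degree $d$,
$$\|d!\,k_d-q_d(Z)\|_*=o(L^{d/2}).$$
The first bound in (4.11) now gives $\mathbf E[k_d(d!\,k_d-q_d(Z))]=o(1)$, and therefore
$$d!^2\,\mathbf Ek_d^2\le\mathbf E\,q_d(Z)^2+o(1).\tag{4.13}$$

Choose the $q_d$ by $\sum_dq_d(z)\lambda^d/d!=e^{\lambda z-\bar\kappa\lambda^2/2}$. Parseval's identity on the circle $|\lambda|=\sqrt c$ gives
$$\sum_d\frac{c^dq_d(z)^2}{d!^2}=\frac1{2\pi}\int_0^{2\pi}\cosh(2\sqrt c\,z\cos\varphi)\,e^{-c\bar\kappa\cos2\varphi}\,d\varphi .$$
Apply Lemma 4.3 to each term of the series of $\cosh$; the series is dominated because $\mathbf EZ^{2k}\le(2k-1)!!(2\alpha)^k$. Uniformly in $\varphi$, we obtain
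$$\mathbf E\cosh(2\sqrt c\,Z\cos\varphi)\le\omega\,e^{2c\bar\kappa\cos^2\varphi}+o(1).$$
Since $2\cos^2\varphi-\cos2\varphi=1$, it follows that $\sum_dc^d\,\mathbf Eq_d(Z)^2/d!^2\le\omega e^{c\bar\kappa}+o(1)$. Combine this with (4.12) and (4.13), using the bound $C4^{-d}$ for the tail of (4.12). ∎

### 4.3 Truncated generalized singular matrices

It remains to pass from narrow cells to arbitrary factors and arbitrary sparsity patterns. The refinement in Step 2 below is the usual energy-increment argument.

**Lemma 4.6.** *Let $(u_i)$ and $(v_j)$ be two systems of non-negative functions of $L^2(\gamma)$ norm at most $1$, with disjoint supports within each system. If $\#\Gamma\le e^{2L}$, then*
$$\sum_{(i,j)\in\Gamma}\langle u_i,T_\rho v_j\rangle^2\le e^{c\kappa}+o(1).$$

*Proof.* We keep only the functions whose indices occur in $\Gamma$.

*Step 1: reduction to cells.* The part of a function where it exceeds $e^{3L}$ has support of measure at most $e^{-6L}$. By (3.1), for large $L$, deleting all these parts changes the $\ell^2(\Gamma)$ norm of the entries by at most $2e^{-L/2}$.

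Round each remaining non-zero value up to the nearest number $L^{-1}(1+1/L)^r$ with $r\in\{0,1,\dots\}$. No entry decreases, since $T_\rho$ has a positive kernel. Each new function has norm at most $1+2/L$ and takes $O(L^2)$ values.

The level sets, together with the uncovered parts of $\mathbb R^n$, form two partitions with at most $e^{2L+o(L)}$ cells each. For these partitions, or any refinements of them, the Cauchy–Schwarz inequality gives
$$\langle u_i,T_\rho v_j\rangle^2\le(1+2/L)^4\sum_{A\subset\operatorname{supp}u_i,\ B\subset\operatorname{supp}v_j}\sigma(A,B)^2 .\tag{4.14}$$

*Step 2: reduction to narrow cells.* Cut every cell $A$ by the hyperplane through $\mu_A$ orthogonal to a direction attaining $\delta_A$. This increases $\sum_A\gamma(A)|\mu_A|^2$ by at least $\sum_A\gamma(A)\delta_A^2$. After $\lceil\sqrt L\rceil$ such rounds the former sum is still at most $5L$, by Lemma 4.1. Hence one of the intermediate partitions satisfies $\sum_A\gamma(A)\delta_A^2\le5\sqrt L$.

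We use this refinement. It has at most $e^{3L}$ cells, and those that are not narrow have total measure at most $5L^{-1/6}$. Bessel's inequality and (3.2) with $t=\rho^2$ give
$$\sum_{A\text{ not narrow}}\ \sum_B\sigma(A,B)^2\le e^{6c}(5L^{-1/6})^{1-2\rho^2}=o(1).$$
Treat the second partition in the same way. At most $e^{2L+o(L)}$ pairs $(A,B)$ occur in (4.14) as $(i,j)$ ranges over $\Gamma$.

*Step 3: grouping by measure.* Fix $\eta>0$. By (3.1), the occurring pairs with $\gamma(A)\gamma(B)<e^{-(2+\eta)L}$ contribute $o(1)$ in total.

In each partition, place a narrow cell in group $a\in\{1,2,\dots\}$ if its measure lies in $(e^{-a\eta L},e^{-(a-1)\eta L}]$. This group is an $a\eta$-family. Every remaining pair belongs to groups $a,b$ with $(a+b-2)\eta\le2+\eta$, so that
$$\sqrt{a\eta\cdot b\eta}\le1+3\eta/2 .$$
There are boundedly many such $(a,b)$, and their masses $\omega$ sum to at most $1$. Lemma 4.5 bounds their total contribution by $e^{c\kappa(1+3\eta/2)}+o(1)$. Finally let $\eta\to0$. ∎

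Take $L=\frac12\log\tilde p$ and $c=1/\kappa$. Lemma 4.6 gives $E_{p,\tilde p}(Y_\rho)\le e+o(1)$, while (3.3) gives $S_p(Y_\rho)\ge2p/(\kappa\log\tilde p)$. This matches (2.2) and proves our main result.

**Theorem 4.7.** *As $\tilde p\to\infty$, uniformly in $p\ge\sqrt{\tilde p}$,*
$$R_{p,\tilde p}=\Big(\frac{e\kappa}2+o(1)\Big)\frac{\log\tilde p}{p}.$$
*In particular, the untruncated tri-factorization has worst-case ratio $(e\kappa+o(1))(\log p)/p$, where $e\kappa=2.214\ldots$*

## 5 Two-stage factorizations

We finally consider Algorithm 2 of [5] in idealized form, with exact orthogonality and a global optimum at each stage. The first stage chooses an admissible $V$ maximizing $\|YV\|_F$. The second then attains
$$E_p^{\rm seq}(Y):=\max_U\|U^TYV\|_F^2 .$$
Let $R_p^{\rm seq}=\inf_YE_p^{\rm seq}(Y)/S_p(Y)$. All estimates below hold for every choice of the maximizer $V$. In this section $c,C>0$ denote absolute constants and $p$ is large.

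### 5.1 A guarantee for every matrix

Fix a maximizer $V$. For a set $D$ of columns, let $Y_D$ be the corresponding submatrix. Put
$$\lambda_j=|Yv_j|,\qquad K=\sum_j\lambda_j^2,\qquad z=\sum_j\lambda_jv_j,\qquad\nu(D)=\sum_{y\in D}z_y^2 .$$

**Lemma 5.1.** *We have $E_p^{\rm seq}(Y)\ge K/\sqrt p$ and $E_p^{\rm seq}(Y)\ge|Yz|^2/K$. Moreover, for every $D$,*
$$\|Y_D\|_{op}^2\le\nu(D)+K/p .\tag{5.1}$$

*Proof.* By the Perron–Frobenius theorem, $E_p^{\rm seq}\ge\|YV\|_{op}^2$. Testing $YV$ on $(\lambda_j)_j$ gives the second bound. Testing it on the constant vector gives $E_p^{\rm seq}\ge p^{-1}\sum_x\|r_x\|_1^2$, where the $r_x$ are the rows of $YV$.

Alternatively, label each row by the position of its largest entry, and let $u_j$ be proportional to these largest entries on class $j$. This gives $E_p^{\rm seq}\ge\sum_x\|r_x\|_\infty^2$. The geometric mean of the last two bounds is at least $p^{-1/2}\sum_x\|r_x\|_1\|r_x\|_\infty\ge K/\sqrt p$.

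For (5.1), let $C_j=\operatorname{supp}v_j$. If $\lambda_j>0$, the first-order optimality condition for $v_j$ says that $Y^T(Yv_j/\lambda_j)=z$ on $C_j$. So the normalized restriction $v_j'$ of $v_j$ to $C_j\setminus D$ satisfies $|Yv_j'|^2\ge\nu(C_j\setminus D)$. Use these restrictions as columns, but replace the one with the smallest $\lambda_j$ by a non-negative leading right singular vector of $Y_D$. The result is admissible, so optimality of $V$ gives
$$K\ge K-\nu(D)-K/p+\|Y_D\|_{op}^2 .\qquad∎$$

**Lemma 5.2.** $R_p^{\rm seq}\ge c\,p^{-5/4}\log p$.

*Proof.* Scale $Y$ so that $S_p(Y)=p$. If $K\ge p^{3/10}$, the first bound of Lemma 5.1 suffices, so assume $K<p^{3/10}$. That lemma also gives $E_p^{\rm seq}\ge p^{-1/4}|Yz|$. It remains to show that $|Yz|\ge c\log p$.

Put $\psi_y=p^{-1/2}(s_lb_l(y))_{l\le p}$ and $g_y=|\psi_y|$. Then $\sum_yg_y^2=1$, and for every $D$,
$$\sum_{y\in D}g_y^2=\frac1p\sum_{l\le p}|Y_D^Ta_l|^2\le\|Y_D\|_{op}^2 .$$
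By (5.1), the columns with $g_y^2>2z_y^2$ carry at most $2K/p$ of the mass $\sum g_y^2$. We restrict all sums over columns to $D_1=\{y:0<g_y^2\le2z_y^2\}$.

Let $Q=Y^TY$, and let $t_{yy'}$ be the cosine between $\psi_y$ and $\psi_{y'}$. Since $|Y(1_{D_1}b_l)|\ge s_l|1_{D_1}b_l|^2$,
$$\sum Q_{yy'}g_yg_{y'}t_{yy'}=\frac1p\sum_{l\le p}s_l^2|Y(1_{D_1}b_l)|^2\ge\Big(\sum_{y\in D_1}g_y^2\Big)^2\ge\frac12 .\tag{5.2}$$

Put $\eta=p^{-1/20}$ and $\pi_y=\eta g_y^2/z_y^2\le2\eta$. Define $\beta_y$ by $\mathbb P(\zeta>\beta_y)=\pi_y$, so that $\beta_y\ge\sqrt{(\log p)/20}$. For a standard Gaussian vector $\xi$, consider the random set
$$D=\{y\in D_1:\langle\xi,\psi_y\rangle>g_y\beta_y\}.$$
We have $\mathbb E\nu(D)\le\eta$. By the Hermite expansion, the indicators of $y\in D$ and $y'\in D$ have covariance at most $|t_{yy'}|\sqrt{\pi_y\pi_{y'}}$. Using $s_1^2\le K$, we get
$$\operatorname{Var}\nu(D)\le\eta\sum z_yz_{y'}|\langle\psi_y,\psi_{y'}\rangle|\le\frac{\eta K}p\Big(\sum_{l\le p}s_l^4\Big)^{1/2}\le\eta K^{3/2}p^{-1/2}\le\eta^2 .$$
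Inequality (5.1) now yields
$$\sum Q_{yy'}z_yz_{y'}\,\mathbb P(y,y'\in D)=\mathbb E|Y(1_Dz)|^2\le\mathbb E\big[\nu(D)(\nu(D)+K/p)\big]\le3\eta^2 .\tag{5.3}$$

Suppose that $t=t_{yy'}\ge0$ and $\beta_y\ge\beta_{y'}$. The function $e^{b^2/2}\mathbb P(\zeta>b)$ is decreasing, so
$$\mathbb P(y'\in D\mid y\in D)\ge\mathbb P\Big(\zeta>\beta_{y'}\sqrt{\tfrac{1-t}{1+t}}\Big)\ge\pi_{y'}e^{t\beta_{y'}^2/(1+t)}\ge c\,\pi_{y'}(t\log p)^2 .$$
All entries of $Q$ are non-negative, and so (5.3) gives
$$\sum Q_{yy'}\frac{g_y^2g_{y'}^2}{z_yz_{y'}}\,(t_{yy'})_+^2\le\frac C{\log^2p}.$$
By the Cauchy–Schwarz inequality, the left side of (5.2) is therefore at most $C|Yz|/\log p$. ∎

### 5.2 A matrix that misleads the first stage

We append to $Y_\rho$ rows that dictate the clustering of the columns, but that cannot themselves be clustered well.

**Lemma 5.3.** *There is a non-negative $Y$ with $S_p(Y)\ge p/\log p$, $\ s_1\ge1$ and $E_p^{\rm seq}(Y)\le Cp^{-1/4}$.*

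*Proof.* Let $\rho^2=1/\log p$. The matrix $Y_\rho$ has the unit eigenvector $w=(\sqrt{\gamma(D_x)})_{x\in\Omega}$, with eigenvalue $1$. If $f\ge0$ and $|f|\le1$, then $\langle f,w\rangle$ is the $L^1$ norm of the corresponding step function. Nelson's inequality and interpolation between $L^1$ and $L^2$ give
$$|Y_\rho f|^2\le\langle f,w\rangle^{2(1-2\rho^2)}\le e^4\big(\langle f,w\rangle^2+p^{-2}\big).\tag{5.4}$$

*Construction.* Put $\delta=p^{-1/4}$, $\theta=p^{-1/2}$, $C_0=6e^4$ and $K_0=4C_0/\delta$. The columns of $Y$ form $p$ blocks, each a copy of $\{*\}\cup\Omega$.

- The $i$-th column $v_i^0$ of the admissible matrix $V_0$ equals $(\sqrt{1-\delta},\sqrt\delta\,w)$ on block $i$ and vanishes elsewhere.
- The unit vector $\bar w$ equals $(0,p^{-1/2}w)$ on every block.
- The matrix $A_0$ has one row $\sqrt{K_0\theta\,\mathbb P(\xi)}\ \xi^T$ for each $\xi\in\{0,1\}^p$, where $\mathbb P$ is the product Bernoulli measure with mean $\theta$.

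Define
$$Y=\begin{pmatrix}Y_1\\Y_2\end{pmatrix},\qquad Y_1=A_0V_0^T,\qquad Y_2=p^{-1/2}\big(\,0\ \ Y_\rho\ \big|\cdots\big|\ 0\ \ Y_\rho\,\big).$$
The matrix $Y_2$ has the same non-zero singular values as $Y_\rho$. This gives the claims on $S_p(Y)$ and $s_1$.

*The first stage.* Let $V$ be a maximizer and put $\Delta=p-\|V_0^TV\|_F^2$. We have $A_0^TA_0\succeq\frac{K_0}{2p}\mathrm{Id}$ and $V_0^TVV^TV_0\preceq\mathrm{Id}$. Hence $\|Y_1V\|_F^2\le\|A_0\|_F^2-K_0\Delta/(2p)$. Comparing $V$ with $V_0$ gives
$$\frac{K_0\Delta}{2p}\le\|Y_2V\|_F^2 .\tag{5.5}$$

Let $m_{ij}$ be the squared norm of $v_i^0$ on $\operatorname{supp}v_j$, and choose $i(j)$ to maximize it. By the Cauchy–Schwarz inequality, $|V_0^Tv_j|^2\le m_{i(j)j}$. Let $D$ be the union over $j$ of the parts of $\operatorname{supp}v_j$ lying in block $i(j)$. Outside $D$, the vector $\sum_iv_i^0$ has squared norm $p-\sum_jm_{i(j)j}\le\Delta$. Since $\bar w\le(\delta p)^{-1/2}\sum_iv_i^0$ entrywise,
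$$|V^T(1_{D^c}\bar w)|^2\le\frac\Delta{\delta p}.$$
Each $v_j$ meets $D$ within a single block, on which $\bar w$ has norm $p^{-1/2}$. Away from the coordinates $*$, the norm of $v_j$ is at most $\sqrt\delta+|v_j-V_0V_0^Tv_j|$, and the squares of the last terms sum to at most $\Delta$. Thus
$$|V^T(1_D\bar w)|^2\le2\delta+\frac{2\Delta}p .$$
Apply (5.4) to each column of $V$, with $f$ equal to $p^{-1/2}$ times the sum of its $p$ restrictions to the copies of $\Omega$. We obtain
$$\|Y_2V\|_F^2\le e^4\Big(|V^T\bar w|^2+\frac1p\Big)\le C_0\Big(\delta+\frac\Delta{\delta p}\Big).$$
Together with (5.5), this forces $\Delta/(\delta p)\le\delta$. Therefore $\|Y_2V\|_F^2\le2C_0\delta$.

*The second stage.* Let $U$ be admissible, and let $U_1$ be its part on the rows of $Y_1$. Then
$$\|U^TYV\|_F\le\|U_1^TA_0\|_F+\|Y_2V\|_F .$$
Let $c_j\ge0$ be the normalized non-zero rows of $U_1^TA_0$. The columns of $U_1$ have disjoint supports and norm at most $1$, so
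$$\|U_1^TA_0\|_F^2\le K_0\theta\ \mathbb E\max_j\langle c_j,\xi\rangle^2 .$$
Take $\lambda=\frac12\log p$. As $e^{\lambda x}-1\le\lambda x+x^2e^\lambda$ on $[0,1]$,
$$\log\mathbb Ee^{\lambda\langle c_j,\xi\rangle}\le\theta(\lambda\sqrt p+e^\lambda)=\lambda+1 .$$
A union bound gives $\mathbb P(\max_j\langle c_j,\xi\rangle>t)\le e^{1+\lambda(3-t)}$, so $\mathbb E\max_j\langle c_j,\xi\rangle^2\le C$. We conclude that $E_p^{\rm seq}(Y)\le C(K_0\theta+\delta)\le Cp^{-1/4}$. ∎

Lemmas 5.2 and 5.3 together give the last result.

**Theorem 5.4.** *There are absolute constants $c,C>0$ such that, for all large $p$,*
$$c\,\frac{\log p}{p^{5/4}}\le R_p^{\rm seq}\le C\,\frac{\log p}{p^{5/4}} .$$
*For the matrix of Lemma 5.3, a single non-negative tensor product captures at least $cp^{1/4}$ times the energy of all $p^2$ tensor products produced by the two stages.*
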